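# Geodesically Accurate Shape Maps via Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint shape matching is evaluated by geodesic error. Its recovery guarantees, however, concern a model in which the shapes share their sample points and each correspondence is either exactly right or wrong. On independently sampled surfaces nearly every correspondence is slightly wrong, and these guarantees say nothing. Small errors also accumulate under composition, so it is unclear whether a large, sparsely connected collection can be matched to anything like the accuracy of its input maps.

We prove that it can. Suppose the shapes are bounded-distortion copies of an unknown surface of genus $g$, sampled at resolution $\delta$, and the input correspondences are accurate to $\delta$ apart from adversarial outliers. Below the outlier threshold that Huang and Guibas established for the exact model, a semidefinite program of polynomial size computes maps between all pairs of shapes whose mean geodesic error, at every point of the surface, is $O(\delta\log(g+2)\sqrt{D/\lambda})$. Here $D$ and $\lambda$ are the maximum degree and algebraic connectivity of the graph of input maps. There is no further dependence on the number of shapes or samples. We show that each of the two factors multiplying $\delta$ is necessary for any algorithm, as is the threshold. The guarantee extends to partially overlapping shapes.

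## 1 Introduction

Multiple shape matching starts from maps computed between some pairs of shapes and uses their redundancy to obtain good maps between all pairs. Huang and Guibas [HG13] asked when the ground truth can be recovered in this way. They showed that a semidefinite program (SDP) succeeds if each sample is involved in fewer than $\lambda/4$ incorrect correspondences, where $\lambda$ is the algebraic connectivity of the graph of input maps. Their analysis deliberately sets aside inconsistent sampling. For irregular samples they propose a geodesic objective and a sample selection scheme, without a recovery theorem.

The omitted case is the usual one, and it is not a small perturbation of the exact case. A good input map sends a point *near* its true image, so it may contain no exactly correct correspondence. Coarsening the shapes does not help, since choosing compatible cells on different shapes is the matching problem itself. On a complete graph one can vote through third shapes. A sparse expander, however, may have no short cycles, and typical shapes are $\Theta(\log n)$ edges apart. Composing maps along such a path can multiply the error by $\log n$, and will usually meet an outlier.

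In this paper, we develop a recovery theory for geodesic error. The shapes may be sampled independently and need not be isometric. The input maps need not be injective, continuous or mutually inverse. Both the small errors and the outliers are adversarial. We obtain three results.

- The threshold $\lambda/4$ survives. Below it, the mean error at each point is $O(\delta\log(g+2)\sqrt{D/\lambda})$, with an exponential tail (Theorem 5.1). For surfaces of bounded genus on an expander, maps between all pairs are thus recovered within a constant factor of the inlier accuracy.
- A corresponding guarantee holds for partial shapes with unknown overlaps (Theorem 6.1).
- No algorithm can raise the threshold, or improve the order of either factor $\log g$ or $\sqrt{D/\lambda}$ (Theorem 7.1). In particular, for fixed distortion and outlier margin, the optimal worst-case error on expanders is $\Theta(\delta\log g)$.

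The key idea is to relax the set of all plausible trajectories of *one point* through the collection, using a distribution on triples of samples. We show that every feasible distribution is concentrated on the unknown surface. We then compute the maps that best agree with all feasible distributions at once.

### 1.1 Related work

Existing work falls into three categories. The first assumes a common finite universe of points, so that the true maps are full or partial permutations. It includes [HG13], spectral methods [PKS13, NZ23], linear programming [DK21] and projected power iterations [HL26]. Chen, Guibas and Huang [CGH14] handle partial similarity with a dominant fraction of random errors. Li, Shi and Lerman [LSL22] give deterministic guarantees for partial permutations using triangles. These results do not distinguish a near miss from a gross error.

The second category synchronizes elements of a known group, such as rotations. Stability under noise is well studied there [BSS13], also in the presence of outliers [WS13, LS22]. These analyses use a group law and an invariant metric. Point maps between differently sampled surfaces have neither.

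The third category accommodates inconsistent sampling through soft or functional maps [KLM\*12, HWG14]. These methods work well in practice, but we know of no geodesic recovery bound for them under adversarial input. To our knowledge, Theorem 5.1 is the first such bound that does not grow with the size of a sparsely connected collection.

Several of our tools are borrowed. Applying a spectral gap to SDP vectors comes from work on unique games on expanders [AKK\*08, MM10]. Turning random partitions into Hilbert space embeddings and metric Poincaré inequalities follows [Rao99, NS11]. Our concentration proof adapts localization and exponential weights from spectral theory [Agm82, GM83, CFKS87]. The relaxation is a lift in the sense of [LS91], in the spirit of [KSS18], and third-order tensors appear in shape matching in [HLW\*19]. The connectivity constraint of Section 6 follows [GB06], and the minimax objective follows optimal recovery [MR77]. The main new step is Proposition 1, which obtains concentration from triples alone, up to the sharp outlier threshold.

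## 2 Problem Statement and Overview

### 2.1 Terminology

**Shape.** A shape is a nonempty finite metric space $(S_i,d_i)$, $1\le i\le n$. Let $\Omega$ be the disjoint union of the shapes, let $N=|\Omega|$, and let $j(b)$ be the index of the shape containing sample $b$.

**Ground truth.** Each sample has an unknown position in an unknown metric space $M$, the *template*. We write $d(a,b)$ for the distance between the positions of $a,b\in\Omega$. This is the *error* of the correspondence $a\mapsto b$. For parameters $\alpha\ge1$ and $\delta>0$, we assume

$$d(a,b)\le d_i(a,b)\le\alpha\,\big(d(a,b)+\delta\big),\qquad a,b\in S_i.\tag{1}$$

**Track.** A *track* at $u\in M$ is a nonempty set of samples within distance $\delta$ of $u$, with at most one from each shape. It is *full* if it meets every shape.

**Padding.** The geometry of the template enters through one number.

**Definition 1.** The ground truth is *$\beta$-padded*, where $\beta\ge1$, if for every $\Delta>0$ there is a random partition of $\Omega$ into cells of $d$-diameter at most $\Delta$ such that, for each sample, the ball of radius $\Delta/\beta$ around it lies in its cell with probability at least $1/2$.

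Shortest-path metrics of weighted graphs of genus $g$ admit such partitions with $\beta=O(\log(g+2))$; see [LS10] and [AGG\*13, Theorem 4]. The same holds when $M$ is a compact polyhedral surface of genus $g$, since shortest paths between the sample positions form a graph drawn on $M$. No curvature bound is needed. One may also take $\beta=O(1+\dim M)$ for doubling dimension $\dim M$ [GKL03], which covers images and volumes. Throughout, the ground truth is $\beta$-padded.

### 2.2 Input and output

The input is a connected model graph $\mathcal G$ on $n\ge2$ shapes, with maps in both directions along each edge. Let $D$ be its maximum degree, $L_{\mathcal G}$ its Laplacian, and $\lambda=\lambda_2(L_{\mathcal G})$ the second smallest eigenvalue. We write $\phi_j(a)\in S_j$ for the input image of $a$ on a neighboring shape $S_j$. This correspondence, with *source* $a$, is an *inlier* if $d(a,\phi_j(a))\le\delta$ and an *outlier* otherwise.

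The output consists of images $\psi_j(a)\in S_j$. The *errors along a track* $t$ are the $|t|^2$ numbers $d(a,\psi_{j(b)}(a))$ with $a,b\in t$. The algorithm knows $\alpha$, $\delta$ and the numerical parameters of the outlier condition. It knows neither $M$ nor $\beta$. We treat SDPs as solved exactly.

**Basic setting.** The input maps are defined everywhere, and every point of $M$ is within $\delta$ of a sample of every shape. Thus there is a full track at every point and through every sample.

**Generalized setting.** Shapes may cover arbitrary parts of $M$, and the input and output maps may be partial.

### 2.3 Paper organization

Section 3 proves the concentration inequality on which the approach rests. Section 4 gives the algorithm for the basic setting, and Section 5 states its guarantees. Section 6 treats the generalized setting. Section 7 proves the lower bounds, and Section 8 lists open questions.

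## 3 Connectivity and Concentration

**Tensor representation of tracks.** A *track tensor* is a probability distribution $X(a,b,c)$ on $\Omega^3$ that is symmetric in its three arguments. We write $\mathbb E_X$ for expectation, $X_c$ for the matrix $X(\cdot,\cdot,c)$, and $X(a,c)=\sum_bX(a,b,c)$. A set in place of an argument denotes summation over that set. A track $t$ is represented by the uniform distribution $X^t$ on $t^3$.

For a symmetric nonnegative matrix $A$, put $L_A=\operatorname{Diag}(A\mathbf 1)-A$ and

$$Q_A(f)=f^TL_Af=\tfrac12\sum_{a,b}A(a,b)\,(f(a)-f(b))^2 .$$

Note that

$$Q_A(f)\le\sum_aA(a,\Omega)f(a)^2\qquad\text{whenever } f\ge0.\tag{2}$$

Given a margin $0<\kappa\le2D$, define the length scales

$$s=5\alpha\delta,\qquad \rho=s\sqrt{D/\kappa},\qquad \Delta=4\beta\rho,\qquad r=5\alpha\rho=25\alpha^2\delta\sqrt{D/\kappa}.\tag{3}$$

A pair $(a,b)$ is *short* if $d(a,b)\le s$, and *long* otherwise.

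**Definition 2.** A track tensor $X$ is *$\kappa$-coherent* if there are $\mu\ge\kappa$ and symmetric nonnegative matrices $A_c$, supported on short pairs and satisfying $A_c(a,\Omega)\le D\,X(a,c)$, such that

$$\mu\,Q_{X_c}(f)\le Q_{A_c}(f)+\frac{\mu-\kappa}{2}\sum_aX(a,c)f(a)^2\tag{4}$$

for every $c$ and every $f\ge0$ whose support has diameter at most $\Delta$.

**Connection.** To interpret (4), let $f$ indicate a small cluster that no short pair leaves, and let $p$ be its mass conditional on $c$. Then $\mu p(1-p)\le(\mu-\kappa)p/2$, so $p=0$ or $p>1/2$. There is room for only one such cluster. A connected surface need not have isolated clusters, but a quantitative form of this argument survives.

**Proposition 1.** *If $X$ is $\kappa$-coherent, then $\mathbb E_X\,e^{d(a,b)/\rho}\le4e^{8\beta}$.*

**Proof:** We replace clusters by a partition of unity.

**Lemma 1.** *For every $\Delta>0$ there are finitely many functions $\chi_\ell\ge0$ on $\Omega$, each with support of diameter at most $\Delta$, such that $\sum_\ell\chi_\ell^2=1$ and the kernel $k(a,b)=\sum_\ell\chi_\ell(a)\chi_\ell(b)$ satisfies*

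$$1-k(a,b)\le2\beta^2d(a,b)^2/\Delta^2.$$

*Moreover $0\le k\le1$, and $k(a,b)=0$ when $d(a,b)>\Delta$.*

*Proof:* For each partition $P$ in Definition 1, of probability $p_P$, and each cell $C\in P$, put

$$h_{P,C}(a)=\sqrt{p_P}\,\min\{1,\ \beta\,d(a,\Omega\setminus C)/\Delta\},$$

where $d(a,\emptyset)=\infty$. This function vanishes outside $C$. Let $h(a)$ be the vector of these values. Padding gives $\|h(a)\|^2\ge1/2$. At most two cells of each partition contribute to $h(a)-h(b)$, so $\|h(a)-h(b)\|^2\le2\beta^2d(a,b)^2/\Delta^2$. Set $\chi(a)=h(a)/\|h(a)\|$. Then

$$2(1-k(a,b))=\|\chi(a)-\chi(b)\|^2\le\frac{\|h(a)-h(b)\|^2}{\|h(a)\|\,\|h(b)\|}\le\frac{4\beta^2d(a,b)^2}{\Delta^2}.$$

The remaining claims follow from nonnegativity, normalization and the support bound. $\square$

Apply the lemma with $\Delta$ from (3), and define

$$W_{ac}=\sinh\frac{(d(a,c)-2\Delta)_+}{2\rho},\qquad V=\mathbb E_X\,W_{ac}^2 .$$

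We apply (4) to $f_{c,\ell}(a)=W_{ac}\chi_\ell(a)$ and sum over $c$ and $\ell$. The last term sums to $(\mu-\kappa)V/2$. For the other two terms we use the identity

$$\sum_\ell\big(f_{c,\ell}(a)-f_{c,\ell}(b)\big)^2=(W_{ac}^2+W_{bc}^2)(1-k(a,b))+k(a,b)(W_{ac}-W_{bc})^2.\tag{5}$$

*The left side.* Drop the last term of (5). Using the symmetry of $X$, first in $a,b$ and then in $a,c$, we get

$$\sum_{c,\ell}Q_{X_c}(f_{c,\ell})\ge\mathbb E_X\big[W_{ac}^2(1-k(a,b))\big]=\tfrac12\,\mathbb E_X\big[W_{ac}^2(2-k(a,b)-k(c,b))\big].$$

If $W_{ac}>0$ then $d(a,c)>2\Delta$, so at least one of $k(a,b)$ and $k(c,b)$ vanishes. Hence this sum is at least $V/2$.

*The short pairs.* Cauchy–Schwarz and the convexity of $\cosh^2$ give

$$(\sinh x-\sinh y)^2\le\tfrac12(x-y)^2(\cosh^2x+\cosh^2y).$$

For a short pair it follows that

$$(W_{ac}-W_{bc})^2\le\frac{s^2}{8\rho^2}(2+W_{ac}^2+W_{bc}^2),$$

while Lemma 1 gives $1-k(a,b)\le s^2/(8\rho^2)$. So (5) is at most $\frac{s^2}{4\rho^2}(1+W_{ac}^2+W_{bc}^2)$. By the row sum bound on $A_c$,

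$$\sum_{c,\ell}Q_{A_c}(f_{c,\ell})\le\frac{Ds^2}{8\rho^2}(1+2V)=\frac\kappa8(1+2V).$$

Altogether, $\mu V/2\le\kappa(1+2V)/8+(\mu-\kappa)V/2$, which gives $V\le1/2$. Since $e^{2x}\le2+4\sinh^2x$,

$$\mathbb E_X\,e^{d(a,c)/\rho}\le e^{2\Delta/\rho}(2+4V)\le4e^{8\beta}.\qquad\square$$

Coherence refers to the unknown metric $d$, so it cannot be imposed directly. The constraints in the next section use only the input, and will be shown to imply it.

## 4 Convex Relaxation and Rounding

### 4.1 Formulation

Say that $a$ *accepts* $b\in S_j$ if $\phi_j(a)$ is defined and $d_j(\phi_j(a),b)\le4\alpha\delta$. A pair is *confirmed* if each member accepts the other. If $\phi_{j(b)}(a)$ is an inlier, then (1) and the triangle inequality give

$$a,b\text{ lie in a common track}\ \Longrightarrow\ a\text{ accepts }b\ \Longrightarrow\ (a,b)\text{ is short}.\tag{6}$$

**Variables and constraints.** The variable is a track tensor $X$. As in [HG13], we combine semidefiniteness with linear constraints on blocks. For all $a$, $c$ and $j$ we require

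$$X_c\succeq0,\qquad X_c(a,S_j)=\frac{X(a,c)}n,\qquad X_c(a,b)=0\ \text{ for } b\in S_{j(a)}\setminus\{a\}.\tag{7}$$

Let $Y_c$ be the restriction of $nX_c$ to pairs whose shapes are adjacent in $\mathcal G$. Let $U_c$ be the restriction of $Y_c$ to unconfirmed pairs. Depending on the outlier condition, we add one of the following families of constraints:

$$\sum_{b\text{ not accepted by }a}Y_c(a,b)\le\eta\lambda\,X(a,c)\qquad\text{for all }a,c,\tag{8A}$$

$$L_{Y_c}-2L_{U_c}\succeq\kappa L_{X_c}\qquad\text{for all }c.\tag{8B}$$

The resulting feasible set $\mathcal K$ is compact and convex.

**Objective function.** A *soft map* $\Psi$ assigns to each $(a,j)$ a probability distribution $\Psi_{a,j}$ on $S_j$. Its disagreement with the correspondence $a\mapsto b\in S_j$ is

$$C_\Psi(a,b)=\sum_{b'\in S_j}\Psi_{a,j}(b')\,e^{d_j(b',b)/(2\alpha\rho)} .$$

We solve

$$\min_\Psi\ \max_{X\in\mathcal K}\ \mathbb E_X\,C_\Psi(a,b).\tag{9}$$

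### 4.2 Optimization and rounding

**Semidefinite form.** The objective is bilinear. By the minimax theorem, (9) has the same value as maximizing $\sum_{a,j}z_{a,j}$ subject to $X\in\mathcal K$ and

$$z_{a,j}\le\sum_{b\in S_j}X(a,b)\,e^{d_j(b',b)/(2\alpha\rho)}\qquad\text{for all } a,\ j,\ b'\in S_j.$$

This is an SDP with $O(N^3)$ variables. The Lagrange multipliers of the displayed inequalities form an optimal $\Psi$.

**Rounding strategy.** Given an optimal $\Psi$, let $\psi_j(a)$ be a minimizer of $C_\Psi(a,\cdot)$ over $S_j$.

**Proposition 2.** *Let $\mathcal K$ be any nonempty compact convex set of $\kappa$-coherent tensors. Then for every $X\in\mathcal K$, writing $j=j(b)$,*

$$\mathbb E_X\,e^{d_j(\psi_j(a),b)/(4\alpha\rho)}\le e^{10\beta},\qquad \mathbb E_X\,e^{d(a,\psi_j(a))/r}\le e^{10\beta}.\tag{10}$$

**Proof:** Consider the soft map that sends $a$ to a $d$-nearest sample $b^*\in S_j$. For every $b\in S_j$, (1) gives $d_j(b^*,b)\le\alpha(2d(a,b)+\delta)$. Since $\rho\ge5\delta/\sqrt2$, Proposition 1 bounds the value of (9) by $4e^{8\beta}e^{\delta/(2\rho)}\le5e^{8\beta}\le e^{10\beta}$.

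Now take the optimal $\Psi$. For $b,b'\in S_j$ we have $d_j(\psi_j(a),b)\le d_j(\psi_j(a),b')+d_j(b',b)$. Exponentiate, average over $b'\sim\Psi_{a,j}$ and apply Cauchy–Schwarz:

$$e^{d_j(\psi_j(a),b)/(4\alpha\rho)}\le\sqrt{C_\Psi(a,\psi_j(a))\,C_\Psi(a,b)}\le C_\Psi(a,b).$$

This proves the first bound. The second follows from the first, Proposition 1 and convexity of the exponential, because

$$\frac{d(a,\psi_j(a))}{r}\le\frac15\cdot\frac{d(a,b)}\rho+\frac45\cdot\frac{d_j(\psi_j(a),b)}{4\alpha\rho}.\qquad\square$$

## 5 Convex Relaxation Analysis

### 5.1 Stable recovery theorem

We give two recovery conditions. The first counts outliers, and the second takes their arrangement into account. For $u\in M$, let $\mathcal G_u^{\rm false}$ consist of the edges of $\mathcal G$ that carry an outlier whose source lies within distance $\beta r$ of $u$.

**Theorem 5.1.** *In the basic setting, let $r=25\alpha^2\delta\sqrt{D/\kappa}$ and suppose one of the following holds.*

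*(A) Each sample is the source of at most $\eta\lambda$ outliers, where $0\le\eta<1/4$ and $\kappa=(1-4\eta)\lambda$.*

*(B) $\lambda_2(L_{\mathcal G}-2L_{\mathcal G_u^{\rm false}})\ge\kappa>0$ for every $u\in M$.*

*Then the maps computed with (8A) or (8B), respectively, satisfy*

$$\frac1{|t|^2}\sum_{a,b\in t}\exp\frac{d(a,\psi_{j(b)}(a))}{r}\le e^{10\beta}\tag{11}$$

*for every full track $t$. Consequently:*

1. *The mean error along every full track is at most $10\beta r$.*
2. *For every $\tau\ge0$, at most a fraction $e^{-\tau}$ of the errors along it exceed $(10\beta+\tau)r$.*
3. *No output correspondence has error above $(10\beta+2\ln n)r$.*

The proof, in Appendix A, verifies that all full tracks are feasible and all feasible tensors are coherent. For a surface of genus $g$, condition (A) gives mean error

$$O\!\left(\alpha^2\delta\log(g+2)\sqrt{\frac{D}{(1-4\eta)\lambda}}\right)$$

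at every point. The bound contains no term proportional to the diameter of the shapes, however far away the outliers land.

### 5.2 Derived recovery conditions

**Exact setting.** Let $M$ be a finite set with all distances equal to $1$, and let each shape be a copy of $M$. Then $\alpha=\beta=1$, and $\delta$ may be taken so small that $(10+2\ln n)r<1$. Conclusion 3 becomes exact recovery. For one-to-one, mutually inverse input maps, (A) and (B) become the hypotheses of Corollary 1 and Theorem 5.1 of [HG13].

**Randomized setting.** If the bad maps are located at random, almost half of them may be bad, even when their contents are adversarial.

**Corollary 1.** *Let $\mathcal G$ be an Erdős–Rényi graph with edge probability $p$. Mark each edge independently with probability $q<1/2$, and suppose only marked edges carry outliers. If $(1-2q)^2np\ge64\ln n$, then with probability at least $1-2n^{-2}$, Theorem 5.1 applies with $r\le50\alpha^2\delta/\sqrt{1-2q}$.*

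*Proof:* Let $F$ be the graph of marked edges and let $\kappa=(1-2q)np/2$. The matrix $L_{\mathcal G}-2L_F$ is a sum of independent terms, and its expectation is $2\kappa I$ on $\mathbf 1^\perp$. The centered terms have norm at most $4$, and their total variance has norm at most $2np$. By the matrix Bernstein inequality [Tro12],

$$\Pr\big[\lambda_2(L_{\mathcal G}-2L_F)<\kappa\big]\le n\exp\Big(-\frac{\kappa^2/2}{2np+4\kappa/3}\Big)\le n^{-2}.$$

A Chernoff bound gives $\Pr[D>2np]\le ne^{-np/3}\le n^{-2}$. Since $\mathcal G_u^{\rm false}\subseteq F$, condition (B) follows. $\square$

**Cycle-consistent bijections.** When sampling densities differ, accurate bijections between the shapes need not exist. When the ground truth provides them, the output can be made exactly cycle-consistent.

**Corollary 2.** *Under the hypotheses of Theorem 5.1, suppose $\Omega$ can be partitioned into full tracks. Then $n$ further linear assignment problems yield cycle-consistent bijections with expected mean error at most $36\beta r$.*

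*Proof:* Choose a shape $S_o$ uniformly at random. Let $\pi_j:S_o\to S_j$ be a bijection minimizing $\sum_ad_j(\psi_j(a),\pi_j(a))$, and output the maps $\pi_j\circ\pi_i^{-1}$. Apply the first bound of (10) to the tracks of the partition. By Jensen's inequality, the bijections they define have mean cost at most $40\alpha\beta\rho=8\beta r$, averaged over $o$, $j$ and $a$. So the $\pi_j$ do too, and $d(a,\pi_j(a))$ has mean at most $18\beta r$. The triangle inequality through $a$ completes the proof. $\square$

**Remark 1.** Lemma 1 also yields a guarantee for the smaller SDP with geodesic costs suggested in [HG13, Remark 1]. That bound is proportional to the mean input error, outliers included. It is given in Appendix B.

## 6 Incorporating Partial Similarity

In the generalized setting we do not know which shapes contain a given point, so the connectivity of $\mathcal G$ is no longer the relevant quantity. The *inlier graph* of a track $t$ joins $a,b\in t$ when $\phi_{j(b)}(a)$ and $\phi_{j(a)}(b)$ are both defined and both inliers. A track with at least two samples is *$\mu$-connected* if this graph has algebraic connectivity at least $\mu$.

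### 6.1 Formulation

We make connectivity a constraint. Let $\mathcal K$ consist of the track tensors $X$ for which there are symmetric nonnegative matrices $T_c$, supported on confirmed pairs, with

$$T_c(a,S_j)\le X(a,c),\qquad L_{T_c}\succeq\mu L_{X_c}\qquad\text{for all }a,c,j.\tag{12}$$

We solve (9) over this set and round as before. We then keep $\psi_j(a)$ exactly when $\max_{X\in\mathcal K}X(a,S_j)\ge n^{-2}$. Each such test is one more SDP.

### 6.2 Recovery guarantee

**Theorem 6.1.** *Let $0<\kappa\le\mu\le2D$, and suppose each sample is the source of at most $(\mu-\kappa)/2$ outliers. With $r$ as in (3):*

1. *For every $\mu$-connected track $t$, all correspondences $\psi_{j(b)}(a)$ with $a,b\in t$ are kept, and (11) holds.*
2. *Every kept correspondence has error at most $(10\beta+2\ln n)r$.*

**Proof:** Let $X\in\mathcal K$. Split $T_c=A_c+B_c$ into its parts on short and long pairs. By (6), a long pair $(a,b)$ is confirmed only if $\phi_{j(b)}(a)$ is an outlier. Hence $B_c(a,\Omega)\le\frac{\mu-\kappa}2X(a,c)$, while $A_c(a,\Omega)\le DX(a,c)$. Now (12) and (2) give (4), so Proposition 2 applies.

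Let $t$ be $\mu$-connected. For $c\in t$, let $T_c$ be $|t|^{-2}$ times the adjacency matrix of its inlier graph, and let $T_c=0$ otherwise. By (6), $T_c$ is supported on confirmed pairs. For $c\in t$ we have $L_{X^t_c}=|t|^{-2}(I-\mathbf{11}^T/|t|)$ on $t$, so (12) holds and $X^t\in\mathcal K$. Also $X^t(a,S_{j(b)})=|t|^{-2}\ge n^{-2}$ for $a,b\in t$. With (10), this proves the first claim.

If $\psi_j(a)$ is kept, apply (10) to a tensor with $X(a,S_j)\ge n^{-2}$. This gives $n^{-2}e^{d(a,\psi_j(a))/r}\le e^{10\beta}$, which is the second claim. $\square$

No relation is required between the sets of shapes that see nearby points. Poorly covered regions may stay unmatched, but they obey the second claim and do not weaken the guarantee elsewhere. The theorem also applies to every well-connected subcollection at once, even when $\mathcal G$ itself is poorly connected.

## 7 Lower Bounds

The following bounds hold regardless of running time. For randomized algorithms they hold in expectation.

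**Theorem 7.1.** *There is an absolute constant $c_0>0$ such that every algorithm has inputs of each of the following kinds, in the basic setting with $\alpha=1$.*

1. *For every large $g$: the template has genus at most $g$, $D/\lambda\le2$, there are no outliers, and some full track has mean error at least $c_0\delta\log g$.*
2. *For $\mathcal G$ any path: the template is a torus, there are no outliers, and some full track has mean error at least $c_0\delta\sqrt{D/\lambda}$.*
3. *For $\mathcal G$ any connected 3-regular graph: the template is a torus, there are no outliers, and some correspondence has error at least $c_0\delta\log n$.*
4. *For $\mathcal G$ complete and $4\mid n$: the template is a torus, each sample is the source of $\lambda/4$ outliers, and some full track has mean error exceeding any prescribed multiple of $\delta$.*

**Proof:** Let $H$ be a connected Cayley graph of a finite abelian group $\Gamma$, with word length $|\cdot|$. Build a polyhedral surface $M$ by replacing each vertex with a small sphere and each edge with a thin tube of length $1$. Its genus is $|E(H)|-|\Gamma|+1$. Mark a point $u_y$ on the sphere of each $y\in\Gamma$. If the spheres and tubes are small enough,

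$$|y-z|\le d_M(u_y,u_z)\le|y-z|+1,$$

and every point of $M$ is within $\delta=2$ of a marked point.

Let each shape be a copy of $\Gamma$, with $d_i(y,z)=|y-z|+1$ for $y\ne z$. Given shifts $\sigma_1,\dots,\sigma_n\in\Gamma$, consider two ground truths. The first places $y\in S_i$ at $u_y$, and the second places it at $u_{y+\sigma_i}$. Both satisfy (1) with $\alpha=1$. If an algorithm maps $y\in S_i$ to $z\in S_j$, its errors under the two ground truths sum to at least

$$|y-z|+|y+\sigma_i-z-\sigma_j|\ge|\sigma_i-\sigma_j|.\tag{13}$$

Under either ground truth, the samples with a common position form a full track, and these tracks partition $\Omega$. So under one of them, some full track has mean error at least half the mean of $|\sigma_i-\sigma_j|$.

In cases 1–3 all input maps are the identity of $\Gamma$, and $|\sigma_i-\sigma_j|\le1$ on the edges of $\mathcal G$. Neither ground truth then has outliers.

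*Case 1.* Let $\Gamma=\mathbb Z_2^h$, with $h$ the largest integer satisfying $4h2^h\le g$. As in [AR94], choose $D=8h$ generators at random. For a nontrivial character, Hoeffding's inequality shows that its sum over the generators exceeds $D/2$ with probability at most $e^{-h}$. So for large $h$ there are distinct nonzero generators for which all $2^h-1$ such sums are at most $D/2$. Then $\lambda_2(L_H)\ge D/2$, and the genus is at most $4h2^h$. Take $\mathcal G=H$ and $\sigma_i=i$. At most $(80e)^{h/10}<2^{0.78h}$ elements have length at most $h/10$. Hence the mean of $|\sigma_i-\sigma_j|$ is at least $h/20=\Omega(\log g)$.

*Cases 2 and 3.* Let $H$ be the cycle on $\mathbb Z_{2n}$, and let $\sigma_i$ be the distance from vertex $1$ to vertex $i$ in $\mathcal G$. For a path with endpoint $1$, the mean of $|\sigma_i-\sigma_j|$ is at least $n/4$, while $\lambda=4\sin^2(\pi/2n)\ge4/n^2$. In a 3-regular graph some $\sigma_j$ is at least $\log_2(n/3)$, and we apply (13) to the pair $(1,j)$.

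*Case 4.* We adapt the tightness example of [HG13]. Let $H$ be the cycle on $\mathbb Z_{2h}$, with $h>2$. Split the shapes into two halves, and let $F$ be an $(n/4)$-regular bipartite graph between them. The input is $y\mapsto y+h$ on $F$ and the identity elsewhere. Put $\sigma_i=0$ on one half and $\sigma_i=h$ on the other. The outliers lie on $F$ under the first ground truth, and on the remaining edges between the halves under the second. In both, each sample is the source of $n/4=\lambda/4$ outliers. By (13), some track has mean error at least $h/4$, and $h$ is arbitrary. $\square$

The tracks in case 4 are $(n/2)$-connected. The outlier threshold $\mu/2$ in Theorem 6.1 is therefore sharp as well.

## 8 Conclusions and Future Work

We have shown that joint shape matching tolerates inconsistent sampling, metric distortion and small errors in every correspondence, with no loss in the adversarial outlier threshold. On well-connected model graphs the mean error does not grow with the collection, and its optimal worst-case amplification is logarithmic in the genus.

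Several questions remain. The relaxation has $O(N^3)$ variables, and we have not evaluated it experimentally. A nearly linear-time algorithm with the same guarantee would be of practical value. Our lower bounds treat the factors $\log g$ and $\sqrt{D/\lambda}$ separately, and do not settle their product or the dependence on $\alpha$ and $1-4\eta$. Finally, it would be useful to assume (1) only locally, since holes in a scan can distort its long-range distances.

## A Proof of Theorem 5.1

Both conditions give $0<\kappa\le\lambda\le2D$. We show that $\mathcal K$ contains every full track and consists of $\kappa$-coherent tensors.

### A.1 Feasibility of full tracks

Let $t$ be a full track at $u$. For $c\notin t$, all constraints on $X^t_c=0$ are trivial. For $c\in t$, the matrix $X^t_c$ equals $n^{-3}\mathbf{11}^T$ on $t$ and vanishes elsewhere, so (7) holds. Identifying $t$ with the vertices of $\mathcal G$, we have

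$$X^t(a,c)=n^{-2},\qquad L_{Y_c}=n^{-2}L_{\mathcal G},\qquad L_{X^t_c}=n^{-2}(I-\mathbf{11}^T/n).$$

By (6), a sample $a\in t$ fails to accept a neighbor $b\in t$ only if $\phi_{j(b)}(a)$ is an outlier. Under (A), this gives (8A).

Since $\delta\le\beta r$, all unconfirmed neighboring pairs in $t$ lie over $\mathcal G_u^{\rm false}$. For any subgraph $F$ and any $\mu>0$, the vector $\mathbf 1$ is in the kernel of $L_{\mathcal G}-2L_F$, and so

$$\lambda_2(L_{\mathcal G}-2L_F)\ge\mu\iff L_{\mathcal G}-2L_F\succeq\mu(I-\mathbf{11}^T/n).\tag{14}$$

Under (B), this gives (8B).

### A.2 Coherence of feasible tensors

For a matrix $Z$ on $\Omega$ and a graph $F$ on the shapes, let $Z|F$ be the restriction of $Z$ to pairs lying over edges of $F$.

**Lemma 2.** *Let $Z\succeq0$ be nonnegative, with $Z(a,S_j)=Z(a,a)$ for all $a$ and $j$. If $F\subseteq\mathcal G$ and $\lambda_2(L_{\mathcal G}-2L_F)\ge\mu>0$, then for every $f$,*

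$$\mu\,Q_Z(f)\le n\,\big(Q_{Z|\mathcal G}(f)-2Q_{Z|F}(f)\big).$$

*Proof:* Write $Z(a,b)=\langle v_a,v_b\rangle$ and put $z_i=\sum_{a\in S_i}f(a)v_a$. The row sum condition forces the diagonal blocks of $Z$ to be diagonal, and then gives

$$\|z_i-z_j\|^2=\sum_{a\in S_i,\,b\in S_j}Z(a,b)(f(a)-f(b))^2.$$

Apply (14) to each coordinate of $(z_1,\dots,z_n)$ and sum over coordinates. $\square$

Let $X\in\mathcal K$. By (7), Lemma 2 applies to each $X_c$. Split $Y_c=A_c+B_c$ into its parts on short and long pairs. We have $Y_c(a,S_j)=X(a,c)$ for each shape $S_j$ adjacent to that of $a$, so $A_c(a,\Omega)\le DX(a,c)$.

**Condition (A).** By (6), if $(a,b)$ is a long pair over an edge, then either $\phi_{j(b)}(a)$ is an outlier or $a$ does not accept $b$. The first kind contributes at most $\eta\lambda X(a,c)$ to $B_c(a,\Omega)$ by (A), and the second at most the same by (8A). Lemma 2 with $F=\emptyset$, together with (2), gives for $f\ge0$

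$$\lambda\,Q_{X_c}(f)\le Q_{Y_c}(f)\le Q_{A_c}(f)+2\eta\lambda\sum_aX(a,c)f(a)^2.$$

This is (4) with $\mu=\lambda$, since $2\eta\lambda=(\lambda-\kappa)/2$.

**Condition (B).** Let $f\ne0$ have support of diameter at most $\Delta$. Let $u$ be the position of a sample in the support, and put $F=\mathcal G_u^{\rm false}$. Averaging (8B) with the inequality of Lemma 2 yields

$$\kappa\,Q_{X_c}(f)\le Q_{Y_c}(f)-Q_{Y_c|F}(f)-Q_{U_c}(f).$$

A pair contributes positively to the right side only if it is confirmed, lies over an edge outside $F$, and has a member $a$ in the support of $f$. This member is within $\Delta\le\beta r$ of $u$, so its input correspondence along that edge is an inlier. By (6), the pair is short. Hence $\kappa Q_{X_c}(f)\le Q_{A_c}(f)$, which is (4) with $\mu=\kappa$.

**Proof of Theorem 5.1.** Proposition 2 now applies, and (11) is its second bound for $X=X^t$. Conclusions 1 and 2 follow from Jensen's and Markov's inequalities. Every sample lies in a full track, and each summand in (11) is at most $n^2e^{10\beta}$, which gives conclusion 3. $\square$

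## B A Guarantee for the Geodesic Objective of Huang and Guibas

Suppose the input maps are total and $\Omega$ can be partitioned into $m$ full tracks. The geodesic objective of [HG13, Remark 1] is $\sum Z(a,b)\,d_{j(b)}(\phi_{j(b)}(a),b)$, summed over ordered pairs on adjacent shapes. Let $Z$ minimize it over positive semidefinite $N\times N$ matrices with identity diagonal blocks and doubly stochastic off-diagonal blocks.

To round $Z$, choose a shape $S_o$ uniformly at random. Draw bijections $\pi_j:S_o\to S_j$ from Birkhoff decompositions of the blocks $Z_{oj}$, and output the maps $\pi_j\circ\pi_i^{-1}$.

**Proposition 3.** *If the input correspondences have mean error $\bar e$, then these cycle-consistent bijections have expected mean error at most $36\alpha\beta(D/\lambda)(\bar e+\delta)$.*

*Proof:* Put $e_{ij}=\frac1m\sum_{a\in S_i,b\in S_j}Z(a,b)d(a,b)$. By (1), the matrix of the partition into tracks has mean cost at most $\alpha(\bar e+3\delta)$. By optimality and the triangle inequality, the mean of $e_{ij}$ over edges is at most $\bar e+\alpha(\bar e+3\delta)\le3\alpha(\bar e+\delta)$.

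Let $k_\Delta$ be the kernel of Lemma 1 at scale $\Delta$, and set $d'=\sum_{\Delta\in2^{\mathbb Z}}\Delta(1-k_\Delta)$. Scales below $d$ contribute at least $d$ in total. Splitting the sum at $\Delta=\sqrt2\beta d$ bounds it by $4\sqrt2\beta d$. Thus $d\le d'\le6\beta d$.

Apply Lemma 2 with $F=\emptyset$ to the functions $\chi_\ell$ at every scale, and sum with weights $\Delta$. Summing over ordered edges on the right, we obtain

$$\lambda\sum_{i,j}e_{ij}\le6\beta n\sum_{(i,j)\in\mathcal G}e_{ij}\le18\alpha\beta\,n^2D\,(\bar e+\delta).$$

The bijection $\pi_j$ has expected mean error $e_{oj}$, so $\pi_j\circ\pi_i^{-1}$ has expected mean error at most $e_{oi}+e_{oj}$. Averaging over $o$, $i$ and $j$ completes the proof. $\square$
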